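\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Noise Threshold of Unlabeled Sensing Using Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{unlabeled sensing, power sums, Vandermonde variety, method of moments, all-or-nothing transition}

\begin{document}

\begin{abstract}
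We determine how much noise the power sum approach to unlabeled sensing can tolerate. Let $y=A\xi+\sigma w$, where $A\in\RR^{m\times n}$ and $w$ are standard Gaussian and $m$ is at most polynomial in $n$. Suppose that only $A$ and the first $r$ power sums of $y$ are used, with $n<r=O(n)$. We prove an all-or-nothing transition at $\sigma_*=n^{-r/(r-n)}$, a level that does not depend on $m$. Below $\sigma_*^{1+\varepsilon}$ the signal can be recovered almost to the noise level. Above $\sigma_*^{1-\varepsilon}$ no estimator is correlated with it. In particular, $n+1$ power sums, which determine a generic signal from exact data, require a signal-to-noise ratio of $(n!)^{2+o(1)}$, whereas $2n$ power sums require $n^{4+o(1)}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $A\in\RR^{m\times n}$ be a known matrix with $m>n$. In the \emph{unlabeled sensing problem} \cite{UHV}, one receives the entries of $y=A\xi$ in an unknown order and has to find $\xi\in\RR^n$. The power sums $p_k(y)=\sum_i y_i^k$ can be computed without knowing the order, so $\xi$ solves the polynomial system
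\begin{equation}\label{eq:Qr}
Q_r=\{p_1(Ax)=p_1(y),\ \dots,\ p_r(Ax)=p_r(y)\}
\end{equation}
for every $r$. This approach is due to Abid, Poon and Zou \cite{APZ} and to Song, Choi and Shi \cite{SCS}.

Tsakiris et al.\ \cite{TPC} showed that $Q_n$ has at most $n!$ solutions when $A$ is generic. They also showed that one of these solutions approaches $\xi$ as the noise tends to zero, with unspecified constants, and they left the statistical analysis open. Liang, Lu, Tsakiris and Zhi \cite{LLTZ23,LLTZ24} proved that $\xi$ is the only solution of $Q_{n+1}$ for generic exact data. In \cite{LLTZ24} they apply a moment relaxation to $Q_{n+1}$ with noisy data. They report that up to $35\%$ of the trials end far from $\xi$, and that this share grows with $n$ and with the noise. They attribute it mainly to the effect of noise on the semidefinite program. It is natural to ask whether any other solver could do better.

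\begin{problem}
Up to what noise level does $Q_{n+1}$ still carry the information needed to find $\xi$? How does this level change when more power sums, or more measurements, are used?
\end{problem}

The difficulty is not only that the noisy system is inconsistent. Noise can also make a distant point fit the equations.

\begin{example}
Let $\delta$ be small, and take
\[
A^{\top}=\begin{bmatrix}\delta&4&7&11\\ 9&1&10&2\end{bmatrix},\qquad \xi=(1,0),\qquad \eta=(0,1).
\]
An error of size $\delta$ in one measurement turns $A\xi$ into $y=(0,4,7,11)$. Both $y$ and $A\eta$ have $(p_1,p_2,p_3)=(22,186,1738)$. Hence $\eta$, which is orthogonal to $\xi$, solves the noisy system $Q_3$ exactly, although $A\eta$ is not close to a permutation of $y$. The next power sum rejects $\eta$, since $p_4(y)=17298$ and $p_4(A\eta)=16578$.
\end{example}

We answer the problem for Gaussian data. Fix a constant $K\geqslant2$, and let $n\to\infty$ with
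\begin{equation}\label{eq:range}
n<r\leqslant \min(m,Kn),\qquad m\leqslant n^K.
\end{equation}
Let $y=A\xi+\sigma w$, where the entries of $A\in\RR^{m\times n}$ and $w\in\RR^m$ are independent standard Gaussians. The signal lies in the shell $\mathcal S=\{x\in\RR^n:1\leqslant|x|\leqslant2\}$, where $|\cdot|$ is the Euclidean norm, so the signal-to-noise ratio is of order $\sigma^{-2}$. An \emph{estimator based on $Q_r$} is a possibly randomized function of $A$, $\sigma$ and $p_1(y),\dots,p_r(y)$.

\begin{theorem}\label{thm:1}
Assume \eqref{eq:range}, fix $0<\varepsilon\leqslant 1/2$, and put
\[
\sigma_*=n^{-r/(r-n)}.
\]
\begin{enumerate}[(a)]
\item If $e^{-n^2}\leqslant\sigma\leqslant\sigma_*^{1+\varepsilon}$, then there is an estimator $\hat\xi$ based on $Q_r$ such that
\[
\inf_{\xi\in\mathcal S}\PP\big[|\hat\xi-\xi|\leqslant\sigma^{1-\varepsilon}\big]\to1 .
\]
\item If $\sigma_*^{1-\varepsilon}\leqslant\sigma\leqslant1$, and $\xi$ is uniform on $\mathcal S$ and independent of $(A,w)$, then every estimator $\hat\xi$ based on $Q_r$ with $|\hat\xi|=1$ satisfies $\EE\langle\hat\xi,\xi\rangle^2\to0$.
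\end{enumerate}
\end{theorem}

\begin{remark}
The critical signal-to-noise ratio $\sigma_*^{-2}$ takes the following values, for fixed $j\geqslant1$ and $c>1$.
\[
\begin{array}{c|cccc}
r& n+1& n+j& cn& 2n\\ \hline
\sigma_*^{-2}& (n!)^{2+o(1)}& (n!)^{2/j+o(1)}& n^{2c/(c-1)}& n^4
\end{array}
\]
Within \eqref{eq:range}, a polynomial signal-to-noise ratio therefore suffices exactly when the number of surplus equations is proportional to $n$. Taking more measurements does not change the exponent.
\end{remark}

\begin{remark}
Part (b) applies to every method that sees $y$ only through $Q_r$. This includes least squares on the equations, and the semidefinite stage of \cite[Algorithm 3]{LLTZ24} at any relaxation order. It does not apply to steps that use the whole vector $y$, such as the root selection of \cite{TPC}. The theorem is asymptotic, so it makes no quantitative claim about the noisy experiments of \cite{LLTZ24}, where $n\leqslant6$.
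\end{remark}

The noise thresholds known to us concern estimators that see all of $y$. The first bounds are in \cite{PWC,HSS}. Lufkin, Wu and Xu \cite{LWX} showed that for $n=o(m)$ the thresholds for exact and almost exact recovery of the permutation are $\sigma^{-2}=m^4$ and $\sigma^{-2}=m^2$. Gong, Wu and Xu \cite{GWX} found an all-or-nothing transition for the signal at $\sigma^{-2}$ of order $n\log n$, when $n\to\infty$ and $n=o(\log m/\log\log m)$. These results do not measure what is lost by keeping only $r$ power sums. That loss is governed by the fibers of the power sum map, the Vandermonde varieties. Their analysis is delicate because power sums of high degree are dominated by a few extreme entries of $y$, so a Gaussian approximation is not available.

\paragraph*{\textbf{Structure of the paper}}
In Section \ref{sec:proof} we deduce Theorem \ref{thm:1} from two propositions on the power sum map. Section \ref{sec:fibers} proves the first, which bounds the Gaussian measure of neighborhoods of the fibers. Section \ref{sec:density} proves the second, which bounds the information contained in $r$ power sums.

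\section{Proof of Theorem \ref{thm:1}}\label{sec:proof}

We abbreviate ``with probability tending to $1$'' by w.h.p., and we assume that $n$ is large. The letters $C$ and $c$ stand for positive constants when they appear in estimates. Put
\[
\ell=\log r,\qquad \bar\theta=\min(\theta,1/r)\quad\text{for }\theta>0.
\]
We write $X\lessapprox Y$ if $X\leqslant r^{o(r)}Y$ with a deterministic $o(r)$. Thus $C^r$, $\ell^{O(r)}$ and $m^{o(r)}$ are all $\lessapprox1$. All estimates are uniform in the auxiliary parameters. It suffices to prove the theorem along some subsequence of any given subsequence. Hence we assume throughout that either $m=O(r)$ or $m/r\to\infty$.

Define
\[
\mu=(p_1,\dots,p_r):\RR^m\to\RR^r,\qquad V_z=\mu^{-1}(z).
\]
The letter $g$ denotes a standard Gaussian vector in $\RR^m$. A \emph{pair of angle $\alpha$} is a random pair $(u,y)$ with $y=(\cos\alpha)u+(\sin\alpha)g$, where $u$ is standard Gaussian and independent of $g$. Its law is symmetric in $u$ and $y$. Since $\mu$ is a submersion almost everywhere, $\mu(y)$ has a density $\rho$, and for $\alpha>0$ a conditional density $\rho_\alpha(\cdot\mid u)$.

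\begin{proposition}\label{prop:tube}
For $e^{-r^2}\leqslant\tau\leqslant1/r$ there are sets $T_\tau(z)\subseteq\RR^m$, indexed by $z\in\RR^r$, with the following properties.
\begin{enumerate}[(i)]
\item If $(u,y)$ is a pair of angle at most $\tau$, then w.h.p.\ $u\in T_\tau(\mu(y))$.
\item For all $z\in\RR^r$, $u_0\in\RR^m$ and $\theta>0$, we have $\PP[u_0+\theta g\in T_\tau(z)]\lessapprox(\tau/\bar\theta)^r$.
\end{enumerate}
\end{proposition}

The relation $u\in T_\tau(z)$ constructed below defines an analytic set, which is therefore universally measurable.

\begin{proposition}\label{prop:info}
If $(u,y)$ is a pair of angle $\alpha\in(0,\pi/4]$ and $z=\mu(y)$, then w.h.p.
\[
\rho_\alpha(z\mid u)\lessapprox(r\bar\alpha)^{-r}\rho(z).
\]
\end{proposition}

For $\sigma<1/r$, the proof of Theorem \ref{thm:1} compares two volumes:
\begin{itemize}
\item the signals within distance $\sigma$ of $\xi$ fill a fraction of about $\sigma^n$ of $\mathcal S$;
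\item the distant signals that fit the data fill a fraction of about $(r\sigma)^r$.
\end{itemize}
Their ratio is
\begin{equation}\label{eq:ratio}
(r\sigma)^r/\sigma^n=(r/n)^r(\sigma/\sigma_*)^{r-n}.
\end{equation}
This is at most $K^rn^{-\varepsilon r}$ in case (a), and at least $n^{\varepsilon r}$ in case (b).

\subsection{Recovery is possible below the threshold}

In the rest of this section, $y=A\xi+\sigma w$ and $z=\mu(y)$. Let $\nu$ be the uniform probability measure on $\mathcal S$. For $x\in\mathcal S$ put
\[
x^\circ=x/|x|,\qquad s_x=(|x|^2+\sigma^2)^{1/2}\in[1,3],\qquad \theta(x)=\sin\angle(x,\xi).
\]
Under $\nu$, the norm and the direction are independent, and the norm has density between $2^{-n}$ and $n$. A spherical cap of angular radius $t\leqslant\pi/2$ has normalized measure $e^{O(n)}t^{n-1}$.

When $e^{-r^2}\leqslant2\sigma\leqslant1/r$, define the set of \emph{consistent signals}
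\[
\mathcal C=\Big\{x\in\mathcal S:\ Ax^\circ\in T_{2\sigma}(\mu(y/s_x)),\ \ \big||Ax|-|y|\big|\leqslant11\sigma\sqrt m\Big\}.
\]
It depends only on $(A,z)$, because the power sums are homogeneous and $|y|^2=p_2(y)$.

\begin{lemma}\label{lem:consistent}
Let $e^{-r^2}\leqslant2\sigma\leqslant1/r$, $\xi\in\mathcal S$ and $\sigma\leqslant a\leqslant b\leqslant1$. Then w.h.p.\ $\xi\in\mathcal C$, and
\begin{gather}
\nu(\mathcal C)\gtrapprox\sigma^n,\qquad \nu(\mathcal C\cap\{\theta\leqslant\sigma\})\lessapprox\sigma^n,\label{eq:near}\\
\nu(\mathcal C\cap\{a<\theta\leqslant b\})\lessapprox\sigma^n(\sigma/a)^{r-n}+b^n(r\sigma)^r.\label{eq:far}
\end{gather}
Moreover, w.h.p.\ every $x\in\mathcal C$ satisfies
\begin{equation}\label{eq:radius}
\big||x|-|\xi|\big|\leqslant26(\theta(x)+\sigma).
\end{equation}
\end{lemma}

\begin{proof}
W.h.p.\ we have $\|A\|\leqslant3\sqrt m$, $|w|\leqslant2\sqrt m$ and $|A\xi^\circ|\geqslant\sqrt m/2$. The vector $x^\circ$ is within $2\theta(x)$ of $\xi^\circ$ or $-\xi^\circ$. Hence on this event every $x\in\mathcal C$ satisfies
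\[
\big||x|-|\xi|\big|\,|A\xi^\circ|\leqslant|x|\,\big||Ax^\circ|-|A\xi^\circ|\big|+\big||Ax|-|A\xi|\big|\leqslant(12\theta(x)+13\sigma)\sqrt m .
\]
This gives \eqref{eq:radius}, and with it the second bound in \eqref{eq:near}.

For fixed $x$ we have $Ax^\circ=\langle x^\circ,\xi^\circ\rangle A\xi^\circ+\theta(x)g$, with $g$ independent of $(A\xi,w)$. By Proposition \ref{prop:tube}(ii), $\PP[x\in\mathcal C]\lessapprox(\sigma/\bar t)^r$ whenever $\theta(x)\geqslant t$. For $t\geqslant\sigma$, the points that satisfy \eqref{eq:radius} and $t<\theta(x)\leqslant2t$ have measure at most $C^nt^n$. The expected measure of the consistent ones among them is therefore
\[
\lessapprox t^n(\sigma/\bar t)^r\leqslant\sigma^n(\sigma/t)^{r-n}+t^n(r\sigma)^r .
\]
Summing over the $O(r^2)$ values $t=2^ja<b$ and applying Markov's inequality gives \eqref{eq:far}.

Let $U$ be the set of $x\in\mathcal S$ with $\angle(x,\xi)\leqslant\sigma$ and $||x|-|\xi||\leqslant\sigma/m$. Then $\xi\in U$ and $\nu(U)\gtrapprox\sigma^n$. Fix $x\in U$. Since $|x-\xi|\leqslant3\sigma$, the second condition defining $\mathcal C$ holds w.h.p. The pair $(Ax^\circ,y/s_\xi)$ has angle between $\sigma/3$ and $2\sigma$.

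Given $Ax^\circ$, replacing $y/s_\xi$ by $y/s_x$ multiplies a Gaussian vector by $1+O(\sigma/m)$. The coordinates of this vector are independent with standard deviation of order $\sigma$, and w.h.p.\ its mean moves by $O(\sigma/\sqrt m)$. Its law thus changes by $o(1)$ in total variation. Proposition \ref{prop:tube}(i) now gives $\PP[x\in\mathcal C]\to1$, uniformly on $U$. By Markov's inequality, w.h.p.\ $\nu(\mathcal C)\geqslant\nu(U)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(a)]
We have $\sigma\leqslant n^{-1-\varepsilon}$, so Lemma \ref{lem:consistent} applies. Draw $\tilde\xi$ from $\nu$ conditioned on $\mathcal C$, or arbitrarily if $\nu(\mathcal C)=0$. Let $\hat\xi=\pm\tilde\xi$, with the sign chosen so that $p_1(A\hat\xi)\,p_1(y)\geqslant0$.

Take $a=\sigma^{1-\varepsilon/2}$ and $b=1$. Then $(\sigma/a)^{r-n}\leqslant n^{-\varepsilon r/2}$. By \eqref{eq:ratio}, \eqref{eq:near} and \eqref{eq:far}, w.h.p.\ the points with $\theta>a$ form a fraction $o(1)$ of $\mathcal C$. Together with \eqref{eq:radius}, this shows that w.h.p.\ one vector $x\in\{\tilde\xi,-\tilde\xi\}$ satisfies $|x-\xi|\leqslant Ca\leqslant\sigma^{1-\varepsilon}$.

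Since $a\leqslant n^{-3/4}$, w.h.p.\ $|p_1(Ax)-p_1(y)|\leqslant Ca\sqrt{mn}<\sqrt m/\ell\leqslant|p_1(y)|$. Hence $\hat\xi=x$.
\end{proof}

\subsection{Recovery is impossible above the threshold}

We show that a sample from the posterior law is nearly orthogonal to $\xi$. Second moment bounds are a standard tool for all-or-nothing results; see \cite{RXZ}. The product formula in Step 2 is familiar from the broken sample problem \cite{BH}.

\begin{proof}[Proof of Theorem \ref{thm:1}(b)]
Let $f(\cdot\mid Ax)$ be the density of $\mu(Ax+\sigma w)$ for given $Ax$. Put $f_A=\int f(\cdot\mid Ax)\,d\nu(x)$. Given $(A,z)$, the signal has density
\[
\Lambda(x)=f(z\mid Ax)/f_A(z)
\]
with respect to $\nu$. Draw $\eta$ from this law with fresh randomness. Then $(A,z,\eta)$ and $(A,z,\xi)$ have the same distribution.

Let $\rho^{(s)}$ be the density of $\mu(sg)$, and let $\rho^*$ be the average of $\rho^{(1+j/m)}$ over $j=1,\dots,2m$. If $1\leqslant s\leqslant s'\leqslant s+1/m$, then the density of $sg$ is at most $e$ times that of $s'g$. Hence
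\begin{equation}\label{eq:ref}
\rho^{(s)}\leqslant6m\rho^*\quad(1\leqslant s\leqslant3),\qquad\text{and also}\qquad \PP[f_A(z)<\rho^*(z)/n]\leqslant1/n .
\end{equation}
The pair $(A\xi^\circ,y/s_\xi)$ has angle $\arctan(\sigma/|\xi|)\in[\sigma/3,\pi/4]$. Ratios of densities are unchanged by rescaling. So Proposition \ref{prop:info} and \eqref{eq:ref} give a deterministic $\Lambda_0\lessapprox(r\bar\sigma)^{-r}$ such that w.h.p.\ $\Lambda(\xi)\leqslant\Lambda_0$. Consequently, w.h.p.\ $\Lambda(\eta)\leqslant\Lambda_0$.

\emph{Step 1: w.h.p.\ $\theta(\eta)>\theta_0:=n^{-1/3}$.} If $2\sigma>1/r$, this follows from
\[
\Lambda_0\,\nu(\theta\leqslant\theta_0)\lessapprox\theta_0^{n-1}\leqslant n^{-cr}.
\]
Otherwise Lemma \ref{lem:consistent} applies. W.h.p.\ $\xi\in\mathcal C$, and hence w.h.p.\ $\eta\in\mathcal C$. By \eqref{eq:ratio}, \eqref{eq:near} and \eqref{eq:far}, w.h.p.
\[
\Lambda_0\,\nu(\mathcal C\cap\{\theta\leqslant\theta_0\})\lessapprox\sigma^n(r\sigma)^{-r}+\theta_0^n\leqslant n^{-cr}.
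\]
The left side bounds the conditional probability that $\eta\in\mathcal C$, $\Lambda(\eta)\leqslant\Lambda_0$ and $\theta(\eta)\leqslant\theta_0$.

\emph{Step 2: intermediate angles do not occur.} Fix $\delta>0$, put $t_0=(1-\theta_0^2)^{1/2}$, and let
\[
\mathcal D=\{x\in\mathcal S:\delta\leqslant|\langle x^\circ,\xi^\circ\rangle|\leqslant t_0\}.
\]
By \eqref{eq:ref},
\begin{equation}\label{eq:second}
\PP[\eta\in\mathcal D]\leqslant\frac1n+n\iint_{x\in\mathcal D}\int\frac{\EE_A[f(z\mid A\xi)f(z\mid Ax)]}{\rho^*(z)}\,dz\,d\nu(x)\,d\nu(\xi).
\end{equation}
Put $u=A\xi^\circ$, $u'=Ax^\circ$ and $t=\langle x^\circ,\xi^\circ\rangle$. The function $f(z\mid\cdot)$ is symmetric. Hence we may symmetrize the density of $(u,u')$ with respect to the law of two independent standard Gaussian vectors. By Mehler's formula, the symmetrized density is
\[
\sum_\iota t^{|\iota|}\mathsf H_\iota(u)\mathsf H_\iota(u')\leqslant\tfrac12\big(\mathcal M(u)+\mathcal M(u')\big),\qquad \mathcal M=\sum_\iota t_0^{|\iota|}\mathsf H_\iota^2 .
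\]
Here $\iota$ runs over the partitions with at most $m$ parts, and the $\mathsf H_\iota$ are the orthonormal symmetrized products of Hermite polynomials.

In the term containing $\mathcal M(u)$, integration over $u'$ turns $f(z\mid Ax)$ into $\rho^{(s_x)}(z)\leqslant6m\rho^*(z)$. Integration over $z$ then removes $f(z\mid A\xi)$. The other term is treated in the same way. Thus the innermost integral in \eqref{eq:second} is at most
\[
6m\,\EE\mathcal M(g)\leqslant6m\prod_{j\geqslant1}\frac1{1-t_0^j}\leqslant6m\exp\Big(\frac{\pi^2}{6(1-t_0)}\Big)\leqslant6m\,e^{4n^{2/3}}.
\]
Since $\nu(\mathcal D)\leqslant2e^{-\delta^2n/2}$, we obtain $\PP[\eta\in\mathcal D]\to0$.

The two steps give $\EE\langle\xi,\eta\rangle^2\to0$. Let $\Sigma=\EE[\xi\xi^\top\mid A,z]$. Every estimator of unit length satisfies
\[
\EE\langle\hat\xi,\xi\rangle^2\leqslant\EE\|\Sigma\|\leqslant(\EE\tr\Sigma^2)^{1/2}=(\EE\langle\xi,\eta\rangle^2)^{1/2}\to0.\qedhere
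\]
\end{proof}

\section{Fibers of the power sum map}\label{sec:fibers}

In this section we prove Proposition \ref{prop:tube}. Part (ii) is trivial for $\theta<\tau$. For $\theta>1/r$, it follows from the case $\theta=1/r$ by writing $\theta g$ as a sum of two independent Gaussian vectors and conditioning on one of them. So we only need to treat $\tau\leqslant\theta\leqslant1/r$.

Put $\gamma(t)=(t,t^2,\dots,t^r)$, so that $\mu(y)=\sum_i\gamma(y_i)$. By the Cauchy--Binet formula, the Jacobian $J=\det(D\mu\,D\mu^\top)^{1/2}$ satisfies
\begin{equation}\label{eq:CB}
J(y)^2=(r!)^2\sum_{|S|=r}\ \prod_{i<j,\ i,j\in S}(y_i-y_j)^2 .
\end{equation}
Let $\Omega_0$ be the set of $y$ with $\|y\|_\infty\leqslant\ell$ and $|y_i-y_j|\geqslant2m^{-3}$ for all $i\neq j$. By a union bound, w.h.p.\ $g\in\Omega_0$.

\subsection{The fibers are flat at small scales}

The Weierstrass corrections, known from simultaneous root finding, straighten the fibers exactly.

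\begin{lemma}\label{lem:W}
Let $x\in\RR^m$ satisfy $|x_i-x_j|\geqslant m^{-3}$ for $i\neq j$, and define
\[
W(e)_i=e_i\prod_{j\neq i}\Big(1-\frac{e_j}{x_i-x_j}\Big),\qquad e\in\RR^m.
\]
\begin{enumerate}[(a)]
\item We have $\mu(x+e)=\mu(x)+\Theta(D\mu(x)W(e))$, where $\Theta$ is a volume-preserving polynomial automorphism of $\RR^r$ that fixes $0$.
\item On the ball $|e|\leqslant m^{-10}$, we have $|W(e)-e|\leqslant Cm^4|e|^2$ and $J(x+e)\leqslant2J(x)$. On this ball $W$ is injective, and both $W$ and its inverse are $2$-Lipschitz. The image contains the ball $|e|\leqslant m^{-10}/2$.
\item For $0<\theta\leqslant m^{-13}$ and every Borel set $E$,
\[
\PP[\,|g|\leqslant m^2,\ W(\theta g)\in E\,]\leqslant2\,\PP[\theta g\in E].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Partial fractions give
\[
\prod_j\frac{X-x_j-e_j}{X-x_j}=1-\sum_i\frac{W(e)_i}{X-x_i}=1-\sum_{k\geqslant1}\frac{b_k}{k}X^{-k},\qquad b_k=k\sum_ix_i^{k-1}W(e)_i .
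\]
The logarithm of the left side is $-\sum_k(p_k(x+e)-p_k(x))X^{-k}/k$. Hence $p_k(x+e)-p_k(x)$ equals $b_k$ plus a polynomial in $b_1,\dots,b_{k-1}$ without constant term. This proves (a).

Differentiating the product gives $\|DW(e)-I\|\leqslant Cm^4|e|$ on the ball, which implies the assertions on $W$ in (b). Each difference in \eqref{eq:CB} changes by a factor $1+O(m^{-7})$, which gives the bound on $J$.

If $|e|\leqslant\theta m^2$, then $\det DW(e)=1+o(1)$ and $|W(e)|^2/\theta^2=|e|^2/\theta^2+o(1)$. A change of variables proves (c).
\end{proof}

\subsection{The case $m=O(r)$}\label{sec:small}

Let $\Omega$ be the set of $y\in\Omega_0$ that have at most $\ell$ coordinates in every interval of length $4/r$. An interval of length $8/r$ contains more than $\ell$ coordinates of $g$ with probability at most $(C/\ell)^\ell$. Hence w.h.p.\ $g\in\Omega$.

We count the grid cubes that meet a fiber, in the spirit of \cite{YC}. The two facts on extreme points of Vandermonde varieties that we use are classical (see \cite{Kostov}), and we include their short proofs.

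\begin{proof}[Proof of Proposition \ref{prop:tube} for $m=O(r)$]
Put $T_\tau(z)=\{u:\dist(u,V_z\cap\Omega)\leqslant4\tau\sqrt m\}$. Part (i) holds because w.h.p.\ $y\in\Omega$ and $|u-y|\leqslant2\tau\sqrt m$.

The map $(p_1,\dots,p_m)$ is finite, so $\dim V_z\leqslant m-r$. Choose a generic translate of the grid of cubes of side $\tau$. Then every point of $V_z$ has at most $m-r$ coordinates on the grid. Let $\mathcal B$ be a cube of side $\theta$ that meets $\Omega$. We claim that $V_z\cap\mathcal B$ meets at most $(C\ell)^m(\theta/\tau)^{m-r}$ closed grid cubes.

In each such grid cube, choose a point $y\in V_z$ at which $p_{r+1}$ is minimal. Its off-grid coordinates take at most $r$ distinct values. Otherwise $(p_1,\dots,p_{r+1})$ would be a submersion in these coordinates, and $p_{r+1}$ could be decreased.

A chosen point is determined by the weak ordering of its coordinates, the set of its on-grid coordinates, and their values. Indeed, suppose that two chosen points share these data. Their off-grid values $a_1<\dots<a_d$ and $a_1'<\dots<a_d'$ have the same multiplicities $k_j$. Let $\varphi$ be the sum over $j$ of $k_j\sign(a_j'-a_j)$ times the indicator of the interval between $a_j$ and $a_j'$. Intervals of opposite signs are disjoint and are ordered by their indices, so $\varphi$ changes sign at most $d-1\leqslant r-1$ times. Equality of the power sums says that $\varphi$ is orthogonal to all polynomials of degree at most $r-1$. Hence $\varphi=0$, and the two points coincide.

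All chosen points are within $2/r$ of one point of $\Omega$ in the maximum norm. So each rank $\#\{j:y_j<y_i\}$ has at most $2\ell+1$ possible values, and there are at most $(2\ell+1)^m$ weak orderings. There are at most $2^m(C\theta/\tau)^{m-r}$ choices for the on-grid data. A point belongs to at most $2^m$ grid cubes. The claim follows.

Now tile $\RR^m$ by cubes $\mathcal B$ of side $\theta$. By the claim, $T_\tau(z)$ is covered by balls of radius $6\tau\sqrt m$, with at most $(C\ell)^m(\theta/\tau)^{m-r}$ centers assigned to each $\mathcal B$. Such a ball has volume at most $(C\tau)^m$, and it lies within $7\theta\sqrt m$ of every point of $\mathcal B$. Comparing Gaussian densities, it contains $u_0+\theta g$ with probability at most
\[
(C\tau/\theta)^m\,\PP[u_0+\sqrt2\,\theta g\in\mathcal B].
\]
Summing over the balls gives $(C\ell)^m(\tau/\theta)^r\lessapprox(\tau/\theta)^r$.
\end{proof}

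\subsection{The case $m/r\to\infty$}\label{sec:large}

Here a loss of $C^m$ is too large. Instead we replace $\mu$ by a truncated map $\Phi$ that is well conditioned in all but $o(r)$ directions. We then show that $\mu$ determines $\Phi$, to high accuracy, up to $r^{o(r)}$ possibilities.

Define
\[
\lambda(t)=\frac{m}{\sqrt{2\pi}}e^{-t^2/2},\qquad\omega=\big(\log(m/r)\big)^{1/4},\qquad s_0=\frac r{\sqrt\omega},\qquad h=\frac1{r\sqrt\omega},\qquad N=\lceil\ell\rceil .
\]
Let $R>0$ be given by $\lambda(R)=\omega r$. Then $\omega\to\infty$ and $R\sim\sqrt2\,\omega^2=O(\sqrt\ell)$. Moreover, $\lambda(t)\asymp\omega r$ for $||t|-R|\leqslant3/R$.

Choose an invertible matrix $M$ such that the entries of $v=M\gamma'$ are orthonormal in $L^2([-R,R],\lambda\,dt)$. For $|t|<R$ we have
\begin{equation}\label{eq:chris}
|v|^2\lambda\leqslant Cb,\qquad|v'|^2\lambda\leqslant Cb^3,\qquad\text{where }b(t)=r(R^2-t^2)^{-1/2}.
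\end{equation}
To see this, recall that the orthonormal Legendre polynomials satisfy $|L_j(t)|\leqslant C(1-t^2)^{-1/4}$ and $|L_j'(t)|\leqslant Cj(1-t^2)^{-3/4}$ \cite[Theorems 7.3.3 and 7.32.2]{Szego}. So every polynomial $F$ of degree at most $3r$ satisfies $F^2\leqslant Cb\int_{-R}^RF^2$ and $F'^2\leqslant Cb^3\int_{-R}^RF^2$. Apply this to $F=\langle a,v\rangle U$, where $|a|=1$ and $U(t)=(1-t^2/(4r))^r$. On $[-R,R]$ we have $mU^2\asymp\lambda$ and $|U'/U|\leqslant R\leqslant b$, and \eqref{eq:chris} follows.

Take a smooth function $\chi:\RR\to[0,1]$ with $|\chi'|\leqslant2R$, equal to $1$ for $|t|\leqslant R-2/R$ and to $0$ for $|t|\geqslant R-1/R$. Define
\[
\psi=\chi v,\qquad\Psi(t)=\int_0^t\psi,\qquad\Phi(y)=\sum_i\Psi(y_i),\qquad H(y)=D\Phi\,D\Phi^\top=\sum_i\psi(y_i)\psi(y_i)^\top .
\]
We have $b\leqslant Cr$ on the support of $\chi$, and $\int_{-R}^Rb=\pi r$. Hence
\begin{equation}\label{eq:psi}
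|\psi|^2\leqslant C/\omega\leqslant1,\qquad|\psi'|\leqslant r,\qquad\int|\psi'|^2\lambda\leqslant Cr^3 .
\end{equation}
Cut $[-R,R]$ into $r$ closed intervals $B_1,\dots,B_r$ of equal length, and put
\[
\kappa_j=\ell^2\Big(\int_{B_j}\lambda\Big)^{1/2},\qquad\varphi_y(t)=\#\{i:-R\leqslant y_i\leqslant t\}-\int_{-R}^t\lambda .
\]

\begin{lemma}\label{lem:typical}
W.h.p.\ $g$ belongs to the set $\Omega$ of those $y\in\Omega_0$ that have the following properties.
\begin{enumerate}[(a)]
\item At most $s_0$ coordinates satisfy $|y_i|>R-3/R$.
\item $\|H(y)\|\leqslant\ell$, $\ \|H(y)-I\|_F^2\leqslant s_0$, and $\ h\sum_i\int_{y_i-h}^{y_i+h}|\psi'|^2\leqslant s_0$.
\item For every real $x$ with $|x|\leqslant R+1/R$, there are $N$ coordinates within $4Nh$ of $x$ whose mutual distances are at least $h$.
\item For every $j$, the oscillation of $\varphi_y$ on $B_j$ is at most $\kappa_j$.
\end{enumerate}
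\end{lemma}

\begin{proof}
The count in (a) has expectation $O(\omega r/R)=o(s_0)$.

For (b), note that $0\preceq\EE H\preceq I$. By \eqref{eq:chris} and \eqref{eq:psi},
\[
\|I-\EE H\|_F^2\leqslant\tr(I-\EE H)\leqslant C\int_{R-2/R}^Rb=O(r/R),\qquad\EE\|H-\EE H\|_F^2\leqslant\int|\psi|^4\lambda=O(r/\omega).
\]
The last quantity in (b) has expectation $O(h^2r^3)=O(r/\omega)$. So Markov's inequality gives the last two bounds. The matrix $H$ is a sum of independent positive semidefinite matrices of norm at most $1$, and $\|\EE H\|\leqslant1$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} gives $\PP[\|H\|\geqslant\ell]\leqslant r(e/\ell)^\ell\to0$.

For (c), cut the line into cells of length $h$, and consider those inside $[-R-2/R,R+2/R]$. Any $2N$ given cells are all empty with probability at most $e^{-cN\sqrt\omega}$. By a union bound, w.h.p.\ every run of $4N$ consecutive cells contains $2N$ occupied cells. Take one coordinate from every second occupied cell of a run that contains $x$.

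For (d), note that $\int_{B_j}\lambda\geqslant1$. By Bernstein's inequality, the number of coordinates in a given subinterval of $B_j$ is within $\kappa_j/4$ of its mean, except with probability $2e^{-c\ell^2}$. Take a union bound over $O(m)$ subintervals that start at the left endpoints of the $B_j$ and whose $\lambda$-masses increase in steps of at most $1$.
\end{proof}

Let $\Omega^+$ be the $m^{-10}$-neighborhood of $\Omega$. Its points satisfy the hypothesis of Lemma \ref{lem:W}, and they have at most $s_0$ coordinates with $|y_i|>R-2/R$. By \eqref{eq:psi}, $\|D\Phi\|\leqslant\ell$ on $\Omega^+$. Put
\[
\tau_0=m^{-20},\qquad Y_z=\Phi(V_z\cap\Omega^+).
\]

\begin{lemma}\label{lem:cover}
Every set $Y_z$ can be covered by $m^{O(s_0)}\lessapprox1$ balls of radius $\tau_0$.
\end{lemma}

\begin{proof}
Let $y\in V_z\cap\Omega^+$ and $s=\lfloor s_0\rfloor$. Let $t_1,\dots,t_s$ be the $s$ coordinates of $y$ of largest absolute value. At all other coordinates we have $\Psi=M\gamma$. Therefore
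\[
\Phi(y)=F(t)+\sum_{j\leqslant s}\Psi(t_j),\qquad F(t)=Mz-\sum_{j\leqslant s}M\gamma(t_j).
\]
Since $|\Psi|\leqslant R$, the numbers $F_k(t)$ and $t_j$ lie in $[-m^2,m^2]$. Consider the polynomials $F_k(t)-a$ and $t_j-a$, for $a\in m^{-22}\ZZ\cap[-m^2,m^2]$. As $\Psi$ is $1$-Lipschitz, their signs determine $\Phi(y)$ to within $\tau_0$.

By \cite{Warren,PR}, any $q\geqslant s$ real polynomials of degree at most $r$ in $s$ variables have at most $(Crq/s)^s$ sign patterns in $\{-,0,+\}^q$. Here $q=m^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $u=u_0+\theta g$ with $\theta>0$. For all $t\geqslant\tau_0$ and all $z$,
\[
\PP\big[u\in\Omega^+,\ \dist(\Phi(u),Y_z)\leqslant t\sqrt r\big]\lessapprox(t/\bar\theta)^r .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cover}, we may replace the second condition by the requirement that $\Phi(u)$ lie in a given ball of radius $3t\sqrt r$. Conditioning on a Gaussian summand of $\theta g$, we may assume $\theta\leqslant h/(4\ell^2)$, at the cost of a factor $\ell^{O(r)}$. We may also assume $t\leqslant\theta$.

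Let $L=\{i:|g_i|>\ell^2\}$. Then $\PP[|L|>r/\ell]\leqslant(2me^{-\ell^4/2})^{r/\ell}\leqslant\tau_0^r$. There are $\lessapprox1$ sets of size at most $r/\ell$. Fix one such value of $L$, and fix $(g_i)_{i\in L}$. On the corresponding event, $u$ ranges over a cube of side at most $h/2$. If this cube meets $\Omega^+$, it is contained in $\mathcal B=\{u:\|u-y\|_\infty\leqslant h\}$ for some $y\in\Omega$.

For $u\in\mathcal B$ and $a\in\RR^r$, the Cauchy--Schwarz inequality gives
\[
\big|(D\Phi(u)-D\Phi(y))^\top a\big|^2\leqslant h\sum_i\int_{y_i-h}^{y_i+h}\langle a,\psi'\rangle^2 .
\]
The right side is a quadratic form in $a$ that does not depend on $u$. By Lemma \ref{lem:typical}(b), its trace is at most $s_0$, and at most $4s_0$ eigenvalues of $H(y)$ are below $1/2$. Hence there is a subspace $E\subseteq\RR^r$ of dimension $d\geqslant r-20s_0-r/\ell$ such that, for all $a\in E$ and $u\in\mathcal B$,
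\[
|D\Phi(y)^\top a|\geqslant\tfrac12|a|,\qquad\big|(D\Phi(u)-D\Phi(y))^\top a\big|\leqslant\tfrac14|a|,\qquad(D\Phi(y)^\top a)_i=0\ \text{ for }i\in L.
\]
Let $E'=D\Phi(y)^\top E$. Suppose that $u,u'\in\mathcal B$ and $u-u'=D\Phi(y)^\top a$ with $a\in E$. Integration along the segment gives
\[
\langle a,\Phi(u)-\Phi(u')\rangle\geqslant|u-u'|^2-\tfrac14|a|\,|u-u'|\geqslant\tfrac14|a|\,|u-u'| .
\]
Thus $|\Phi(u)-\Phi(u')|\geqslant|u-u'|/4$.

Given the component of $g$ orthogonal to $E'$, our event therefore confines the component along $E'$ to a set of diameter at most $24t\sqrt r/\theta$. This has probability at most $(Ct/\theta)^d$. Since $d=r-o(r)$ and $t/\theta\geqslant m^{-20}$, the lemma follows.
\end{proof}

The proof of Lemma \ref{lem:ball} gives up $o(r)$ dimensions, which is harmless only at polynomial scales. When $r-n$ is small, every dimension counts. Below $\tau_0$ we therefore use Lemma \ref{lem:W}, which gives up none.

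\begin{proof}[Proof of Proposition \ref{prop:tube} for $m/r\to\infty$]
First let $\tau\geqslant\tau_0$. Put
\[
T_\tau(z)=\{u\in\Omega:\dist(\Phi(u),Y_z)\leqslant\ell\tau\sqrt r\}.
\]
Part (ii) follows from Lemma \ref{lem:ball}. For (i), join $u$ to $y$ by the path $(\cos t)u+(\sin t)g$, where $0\leqslant t\leqslant\alpha$. At each time, the position and the velocity are independent standard Gaussian vectors. Hence $\EE|\Phi(u)-\Phi(y)|^2\leqslant\alpha^2\,\EE\tr H\leqslant\tau^2r$, and (i) follows from Markov's inequality and Lemma \ref{lem:typical}.

Now let $\tau<\tau_0$. Put
\[
T_\tau(z)=\{u\in\Omega:\dist(u,V_z)\leqslant\ell\tau\sqrt r\}.
\]
When Lemma \ref{lem:W} is applied at a point $x$, we write $\Pi$ for the orthogonal projection onto the $r$-dimensional row space of $D\mu(x)$.

For (i), apply the lemma at $y$. By symmetry of the pair, $e=u-y$ equals $(\cos\alpha-1)y+(\sin\alpha)g'$, with $g'$ standard Gaussian and independent of $y$. W.h.p.\ $|e|\leqslant2\tau\sqrt m$ and $|\Pi e|\leqslant2\tau\sqrt r$, and therefore $|\Pi W(e)|\leqslant3\tau\sqrt r$. The point $y+W^{-1}((I-\Pi)W(e))$ lies on $V_{\mu(y)}$ and is within $6\tau\sqrt r$ of $u$.

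For (ii), put $\theta_1=\min(\theta,\tau_0)/2$. Write $u_0+\theta g=x+\theta_1g_1$ with $x=u_0+\theta_2g_2$, where $g_1,g_2$ are independent and $\theta/2\leqslant\theta_2\leqslant\theta$. We discard the event $|g_1|>m^2$, whose probability is at most $e^{-m^4/4}\leqslant\tau^r$. Then only points $x$ within $m^{-18}$ of $\Omega$ contribute.

Fix such an $x$, and apply Lemma \ref{lem:W} there. There is a vector $\zeta$ in the image of $\Pi$ such that $x+e\in V_z$ if and only if $\Pi W(e)=\zeta$. If $x+\theta_1g_1\in T_\tau(z)$, then $|\Pi W(\theta_1g_1)-\zeta|\leqslant2\ell\tau\sqrt r$. By Lemma \ref{lem:W}(c), the conditional probability of this is at most
\[
\Big(\frac{C\ell\tau}{\theta_1}\Big)^r\exp\Big(-\frac{(|\zeta|-2\ell\tau\sqrt r)_+^2}{2\theta_1^2}\Big).
\]
This proves (ii) for $\theta\leqslant\tau_0$.

For $\theta>\tau_0$, it remains to show that the exponential factor, integrated over the contributing $x$, is $\lessapprox(\tau_0/\theta)^r$. If $|\zeta|>3\ell\tau_0\sqrt r$, the factor is at most $e^{-2r\ell^2}\leqslant\tau_0^r$. Otherwise $x+W^{-1}(\zeta)$ is a point of $V_z\cap\Omega^+$ within $6\ell\tau_0\sqrt r$ of $x$, so $\dist(\Phi(x),Y_z)\leqslant6\ell^2\tau_0\sqrt r$. By Lemma \ref{lem:ball}, this has probability $\lessapprox(\tau_0/\theta)^r$.
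\end{proof}

\section{Density of the power sums}\label{sec:density}

The main step towards Proposition \ref{prop:info} is a lower bound on the density $\rho$ at a typical point. Both $\rho(\mu(y))$ and $J(y)$ are very sensitive to the extreme coordinates of $y$, so we estimate only their product.

\begin{proposition}\label{prop:density}
W.h.p.\ $\rho(\mu(g))\,J(g)\gtrapprox r^r$.
\end{proposition}

We need a volume bound and a sampling inequality. The first adapts the extremal representations of Markov's moment problem \cite{KN}.

\begin{lemma}\label{lem:volume}
Let $R\geqslant0$, and let $\kappa$ be a positive step function on $[-R,R]$. Let $I_1,\dots,I_s$ be disjoint compact intervals outside $(-R,R)$, and put
\[
\mathcal Z=\Big\{\sum_{j\leqslant s}\gamma(t_j)+\int_{-R}^R\varphi\gamma'\ :\ t_j\in I_j,\ |\varphi|\leqslant\kappa\Big\}.
\]
Then, writing $d=r-|S|$ for $S\subseteq\{1,\dots,s\}$,
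\[
\vol\mathcal Z\leqslant2^{s+1}\sum_{|S|\leqslant r}\ \int_{\prod_{j\in S}I_j}\ \int_{-R<a_1<\dots<a_d<R}\big|\det\big((\gamma'(t_j))_{j\in S},\gamma'(a_1),\dots,\gamma'(a_d)\big)\big|\prod_{k\leqslant d}2\kappa(a_k)\,da\,dt .
\]
\end{lemma}

\begin{proof}
Define $\mathcal Z_+\subseteq\RR^{r+1}$ in the same way from $\gamma_+(t)=(t,\dots,t^{r+1})$. Let $\mathcal K=\{\int\varphi\gamma_+':|\varphi|\leqslant\kappa\}$. This set is compact and convex, and it has interior points if $R>0$. Every $z\in\mathcal Z$ is the projection of a boundary point $z_+=\sum_j\gamma_+(t_j)+\zeta$ of the compact set $\mathcal Z_+$, where $\zeta=\int\varphi\gamma_+'$. Let $S$ be the set of $j$ for which $t_j$ is interior to $I_j$. Let $E$ be the span of the vectors $\gamma_+'(t_j)$, $j\in S$.

We claim that some nonzero linear form vanishes on $E$ and attains its maximum over $\mathcal K$ at $\zeta$. If $R=0$, this holds because $E\neq\RR^{r+1}$ by the implicit function theorem.

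Let $R>0$, and suppose that $\zeta+\sum_{j\in S}c_j\gamma_+'(t_j)$ is interior to $\mathcal K$. Replacing $t_j$ by $t_j-\delta c_j$ gives another representation of $z_+$, whose last term is
\[
\zeta+\delta\sum_{j\in S}c_j\gamma_+'(t_j)+O(\delta^2).
\]
By convexity, this term is interior to $\mathcal K$ for small $\delta>0$. Then $z_+$ is interior to $\mathcal Z_+$, a contradiction. So $\zeta+E$ misses the interior of $\mathcal K$, and the claim follows by separation.

Composing the linear form with $\gamma_+'$ gives a nonzero polynomial $P$ of degree at most $r$. It vanishes at $t_j$ for $j\in S$, and $\varphi=\kappa\sign P$ almost everywhere. If $a_1<\dots<a_d$ are the sign changes of $P$ in $(-R,R)$, then $|S|+d\leqslant r$.

Fix $S$, $d$, the endpoints $t_j$ for $j\notin S$, and the initial sign of $P$. Then $z$ is a Lipschitz function of $(t_j)_{j\in S}$ and $(a_k)$, with partial derivatives $\gamma'(t_j)$ and $\pm2\kappa(a_k)\gamma'(a_k)$. Its image is a null set unless $|S|+d=r$. The area formula completes the proof.
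\end{proof}

The next lemma is related to Rakhmanov's bounds for polynomials on equally spaced nodes \cite{Rakh}. Our nodes are irregular, but we can afford a polynomial loss.

\begin{lemma}\label{lem:sampling}
In the setting of Section \ref{sec:large}, every $y\in\Omega^+$ satisfies $\sum_iv(y_i)v(y_i)^\top\succeq m^{-C}I$.
\end{lemma}

\begin{proof}
It suffices to show that $\max_{[-R,R]}|P|\leqslant r^C\max_i|P(y_i)|$ for every nonzero real polynomial $P$ of degree less than $r$.

Let $G_a$ be the Green function of $\CC\setminus[-a,a]$ with pole at infinity, extended by zero. Put
\[
\Gamma=rR\int_R^{R+1/R}G_a\,da .
\]
Off the real axis, $|\nabla G_a(\zeta)|=|\zeta^2-a^2|^{-1/2}\leqslant R^{-1/2}\big||\mathrm{Re}\,\zeta|-a\big|^{-1/2}$. Integrating over $a$ shows that $\Gamma$ is $3r$-Lipschitz on $\CC$. Also $\Gamma\geqslant0$, with equality on $[-R,R]$.

The function $\log|P|-\Gamma$ is subharmonic outside $[-R-1/R,R+1/R]$ and tends to $-\infty$ at infinity. So it attains its maximum at a point $x$ of this segment. Normalize $|P(x)|=1$. Then $|P|\leqslant1$ on $[-R,R]$, and $|P(\zeta)|\leqslant e^{3r|\zeta-x|}$ on $\CC$. Cauchy's estimate on circles of radius $N/r$ gives
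\[
|P^{(N)}(t)|/N!\leqslant e^{6N}(r/N)^N\qquad\text{for }|t-x|\leqslant N/r .
\]

By Lemma \ref{lem:typical}(c), there are $N$ coordinates of $y$ within $5Nh$ of $x$ whose mutual distances are at least $h/2$. Lagrange interpolation at these nodes approximates $P(x)$ with error at most $(5e^6rh)^N\leqslant1/2$. The absolute values of the interpolation weights sum to at most
\[
\sum_{j=1}^N\frac{(10N)^{N-1}}{(j-1)!\,(N-j)!}\leqslant(20e)^N\leqslant r^C .
\]
Hence $\max_i|P(y_i)|\geqslant r^{-C}/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:density}]
We will partition a set of probability $1-o(1)$ into $q\lessapprox1$ classes, such that every class $\mathcal A$ satisfies
\begin{equation}\label{eq:class}
\vol\overline{\mu(\mathcal A)}\lessapprox r^{-r}J(y)\qquad\text{for all }y\in\mathcal A .
\end{equation}
This is enough. Indeed, the event that $g\in\mathcal A$ and $\rho(\mu(g))\vol\overline{\mu(\mathcal A)}\leqslant1/(rq)$ has probability at most $1/(rq)$, and we can sum over the classes.

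\emph{The case $m=O(r)$.} Put $\delta=1/(m\ell)$. Call a coordinate \emph{crowded} if another coordinate is within $\delta$ of it. The expected number of crowded coordinates of $g$ is $O(m/\ell)$. We partition the set of those $y$ in the set $\Omega$ of Section \ref{sec:small} that have at most $m/\sqrt\ell$ crowded coordinates.

Record the cell of each crowded coordinate in a grid of mesh $m^{-11}$, and the cell of each other coordinate in a grid of mesh $\delta/\ell^3$. The class of $y$ is given by the unordered list of these cells. The number of classes is at most $(C\ell^5)^m\,m^{O(m/\sqrt\ell)}\lessapprox1$.

The recorded closed cells $I_i\ni y_i$ are disjoint. So $\mu(\mathcal A)$ lies in the set $\mathcal Z$ of Lemma \ref{lem:volume}, with $R=0$ and $s=m$. Moving each $y_i$ within $I_i$ multiplies any Vandermonde determinant by at most
\[
\exp\Big(\sum_i|I_i|\sum_{j\neq i}|y_i-y_j|^{-1}\Big)\leqslant e^{Cm}.
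\]
Here we used that the inner sum is at most $m^4$ for a crowded coordinate, and $O(\ell^2/\delta)$ for any other. By \eqref{eq:CB} and Lemma \ref{lem:volume}, $\vol\mathcal Z\leqslant C^m\delta^rJ(y)$. This gives \eqref{eq:class}.

\emph{The case $m/r\to\infty$.} We partition the set $\Omega$ of Lemma \ref{lem:typical}. Cut $\{|t|\geqslant R\}$ into cells of length $m^{-11}$. Record the cells $I_1,\dots,I_s$, $s\leqslant s_0$, that contain the coordinates with $|y_i|>R$. For each $j$, record also the integer part of $\varphi_y/\kappa_j$ at the left endpoint of $B_j$. Since $\kappa_{j+1}/\kappa_j\to1$, Lemma \ref{lem:typical}(d) leaves $O(1)$ choices for each of these integers once the previous one is known. So there are at most $m^{O(s_0)}C^r\lessapprox1$ classes.

Let $y,y'\in\mathcal A$, and let $\kappa$ equal $3\kappa_j$ on $B_j$. Then $|\varphi_y-\varphi_{y'}|\leqslant\kappa$ and $\varphi_y(R)=\varphi_{y'}(R)$. Integration by parts gives
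\[
\sum_{|y_i'|\leqslant R}\gamma(y_i')-\sum_{|y_i|\leqslant R}\gamma(y_i)=\int_{-R}^R(\varphi_y-\varphi_{y'})\gamma' .
\]
Thus $\mu(\mathcal A)$ lies in a translate of the set $\mathcal Z$ of Lemma \ref{lem:volume}.

We bound the inner integral in that lemma by the Cauchy--Schwarz inequality with weight $\prod_k\lambda(a_k)$, followed by the Cauchy--Binet formula for measures. For any $t\in\prod_{j\leqslant s}I_j$, the integral is at most
\begin{equation}\label{eq:CS}
\det\Big(\sum_{j\leqslant s}\gamma'(t_j)\gamma'(t_j)^\top+\int_{-R}^R\gamma'\gamma'^\top\lambda\Big)^{1/2}\cdot\Big(\frac1{d!}\Big(\int_{-R}^R\frac{4\kappa^2}{\lambda}\Big)^d\Big)^{1/2}.
\end{equation}
We have $\int\kappa^2/\lambda\leqslant C\ell^4R^2/r$ and $r-s_0\leqslant d\leqslant r$. So the second factor is $\lessapprox r^{-r}$.

For the first factor, move the outer coordinates of $y$ to $t_1,\dots,t_s$. This gives a point $\tilde y\in\Omega^+$. Put $G=\sum_iv(\tilde y_i)v(\tilde y_i)^\top$. The determinant in \eqref{eq:CS} is at most $\det(G+I)/\det(M)^2$, while $J(\tilde y)^2=\det(G)/\det(M)^2$.

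Since $G\succeq H(y)$, all but $4s_0$ eigenvalues of $G$ are at least $1/2$. By Lemma \ref{lem:sampling}, the others are at least $m^{-C}$. Hence $\det(G+I)\leqslant3^rm^{O(s_0)}\det G$. By Lemma \ref{lem:W}(b), the first factor in \eqref{eq:CS} is $\lessapprox J(\tilde y)\leqslant2J(y)$. Finally, $|I_j|\leqslant1$ and there are $2^s$ sets $S$, so \eqref{eq:class} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Put $\tau_0=m^{-20}$ in both cases. First let $\alpha\leqslant2\tau_0$. W.h.p.\ Lemma \ref{lem:W} applies at $x=(\cos\alpha)u$. Write $\rho_\alpha(\cdot\mid u)=\rho'+\rho''$, where $\rho'$ is the contribution of the event $|g|\leqslant m^2$. By parts (a) and (c) of that lemma,
\[
\rho'\leqslant2(\sqrt{2\pi}\sin\alpha)^{-r}J(x)^{-1}.
\]
The set where $\rho''>\rho'$ has conditional probability at most $2\int\rho''=o(1)$. By Lemma \ref{lem:W}(b), w.h.p.\ $J(y)\leqslant2J(x)$. With Proposition \ref{prop:density}, we obtain w.h.p.
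\[
\rho_\alpha(z\mid u)\lessapprox\alpha^{-r}J(y)^{-1}\lessapprox(r\alpha)^{-r}\rho(z).
\]

Now let $\alpha>2\tau_0$. Define $\alpha'$ by $\cos\alpha=\cos\alpha'\cos\tau_0$, so that $\sin\alpha'\geqslant\alpha/2$. Realize the pair as a Markov chain $u\to u'\to y$ whose two steps have angles $\alpha'$ and $\tau_0$. By Proposition \ref{prop:tube}(ii), there is a number $\beta\lessapprox(\tau_0/\bar\alpha)^r$ such that $\PP[u'\in T_{\tau_0}(\zeta)\mid u]\leqslant\beta$ for every fixed $\zeta\in\RR^r$. Therefore
\[
\PP\big[u'\in T_{\tau_0}(z),\ \rho_\alpha(z\mid u)>r\beta\,\rho_{\tau_0}(z\mid u')\big]\leqslant\frac1{r\beta}\,\EE\int\mathbf 1\{u'\in T_{\tau_0}(\zeta)\}\,\rho_\alpha(\zeta\mid u)\,d\zeta\leqslant\frac1r .
\]
By Proposition \ref{prop:tube}(i), w.h.p.\ $u'\in T_{\tau_0}(z)$. Applying the first case to $(u',y)$, we conclude that w.h.p.
\[
\rho_\alpha(z\mid u)\leqslant r\beta\,\rho_{\tau_0}(z\mid u')\lessapprox(\tau_0/\bar\alpha)^r(r\tau_0)^{-r}\rho(z)=(r\bar\alpha)^{-r}\rho(z).\qedhere
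\]
\end{proof}

\section{Conclusion}

We have shown that, for Gaussian data in the range \eqref{eq:range}, the system $Q_r$ stops carrying information about the direction of the signal at the noise level $n^{-(1+o(1))r/(r-n)}$. Uniqueness and stability thus need different numbers of equations. One surplus equation gives uniqueness for exact data, while tolerance of polynomially small noise takes a surplus proportional to $n$. For large $n$, a better solver for $Q_{n+1}$ cannot remove its sensitivity to noise. One has to add power sums or return to the individual measurements.

Theorem \ref{thm:1} determines the exponent of the threshold but not its lower-order factors, which may depend on $m$. The estimator in part (a) is not efficient. We do not know at what order the moment relaxation of $Q_r$ reaches the threshold.

\end{document}
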